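# Mechanism Design by a Politician with Bounded Coercion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agenda-setter chooses a public good and taxes in dominant strategies, and needs the ex post approval of a winning coalition. Valvassori Bolgè (2024) states an existence, uniqueness and characterization theorem for this problem. I show that the problem is unbounded once two voters can be overruled, and I study it when an overruled voter can lose at most $L$. If the coalition may be drawn by lottery, an optimum exists, its provision is unique, and shadow prices characterize both provision and coalition. This holds for every voting rule, all continuous reservation utilities, and every joint density bounded away from zero and infinity. Under unanimity neither the bound nor the lottery is used. Without lotteries, if reservation utilities are Lipschitz, anonymity is not imposed and $L$ exceeds an explicit threshold, every voting rule yields the unanimity provision. Finally, for any $L$, with i.i.d. types, a common Lipschitz reservation utility, a quota and bounded provision, an explicit anonymous mechanism is asymptotically optimal per voter among deterministic mechanisms.

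## 1. Introduction

A politician who needs only a majority has two things to decide: how to screen the voters, and whose consent to forgo. Valvassori Bolgè (2024), henceforth VB, combines them in one mechanism design problem. Theorem 1 of VB asserts that, for every quota, there is a unique optimum, obtained by maximizing a virtual surplus pointwise. It assumes independent types, log-concave densities, and an implementable reservation profile with a single-crossing property.

That statement needs repair before it can be extended. If two voters can be overruled, the politician's payoff is unbounded, even with anonymous mechanisms (Proposition 1). Under unanimity, a voter's multiplier must be allowed to depend on the other voters' types (Proposition 2). I therefore limit the loss of an overruled voter to $L$, and prove three theorems.

Theorem 1 gives existence, uniqueness of provision, and necessary and sufficient conditions for optimality when the coalition may be drawn by lottery. It dispenses with independence, log-concavity, implementability and single crossing, and it covers all voting rules. It also identifies the coalition: the politician overrules the admissible set of voters whose participation constraints have the largest total shadow price. Under unanimity it solves VB's own problem.

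Theorem 2 solves the deterministic problem exactly, without anonymity, for Lipschitz reservation utilities and $L$ above an explicit threshold. The voting rule then affects only transfers.

Theorem 3 treats deterministic mechanisms for every $L$ and every quota, with i.i.d. types, a common Lipschitz reservation utility and bounded provision. It reduces the problem to choosing a single public-good level. With $n$ agents, the error per voter is $O(n^{-1/4})$. For analytic primitives it is $O(n^{-1/2})$, and this order is sharp.

Sections 2 and 3 discuss applications and earlier work. Sections 4 and 5 set up the problem, and Section 6 gives an example. Section 7 states the theorems, Sections 8 and 9 develop them, and Section 10 lists what remains open. The proofs are in the Appendix.

## 2. Applications

**Local public finance.** A municipal majority can tax a dissenting minority, but the law limits the burden. The parameter $L$ represents this limit. Neighbours' valuations are plausibly correlated, which Theorems 1 and 2 allow.

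**Firms and protocols.** Shareholders and token holders cast weighted votes, and some have vetoes. These rules are not head-count quotas, but Theorems 1 and 2 apply to them.

## 3. Related Literature

**Coalition formation.** Baron and Ferejohn (1989) and Gersbach, Pitsuwan and Valvassori Bolgè (2023) study proposers under complete information. Dragu and Laver (2017) introduce private information. Unequal random treatment of identical voters appears in Myerson (1993).

**Mechanisms for public goods.** Bedard, Goeree and Sun (2023) iron a *given* virtual surplus over several agents' types by least squares. The underlying property of isotonic regression is in Barlow and Brunk (1972). Lemma 2 below is that result, and I include its short proof. Yang and Yang (2025) use multidimensional monotonicity to study a public project under ex post constraints. Here the virtual surplus is itself unknown, and is determined together with the coalition.

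**Borrowed techniques.** Measure-valued duality is used in screening by Daskalakis, Deckelbaum and Tzamos (2017). Theorem 3 uses concavification in quantiles, as in Bulow and Roberts (1989), and the fact that few agents can be influential, as in Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). Its construction replaces coin tosses by the other agents' reports, an idea of Aggarwal et al. (2011). It does so through sums on a circle, as in Sidorenko (2022). Proposition 3 uses the budget-balancing device of Groves and Loeb (1975); see Guo (2026) for recent work on approximate balance.

**Closest contributions.** The model is VB's. Representing shadow prices by a distribution function is due to Jullien (2000), who treats one agent, following Lewis and Sappington (1989) and Maggi and Rodríguez-Clare (1995). Conditions $(\mathcal A)$ and $(\mathcal B)$ below extend those of Jullien and VB. To my knowledge, the duality theorem for general voting rules, the coalition condition $(\mathcal C)$, and Theorems 2 and 3 are new.

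## 4. Model

There are $n\ge2$ agents: an agenda-setter with known type $\theta_a\in\mathbb R$, and voters $M=\{1,\dots,m\}$, where $m=n-1$. The voters' types form a profile $\theta\in\Theta=[0,1]^m$. Any other common compact type interval reduces to this one, by changing types affinely and adjusting $\phi$, $\theta_a$ and the transfers.

A public-good level $g\geq0$ costs $g$. Voter $i$ pays $t_i$ and obtains $\theta_i\phi(g)-t_i$. His reservation utility is $v_i(\theta_i)$; the outside-option level $g^\circ$ is fixed and suppressed. The agenda-setter balances the budget, so she obtains $\theta_a\phi(g)-g+\sum_i t_i$.

The following assumptions hold throughout.

**Assumption 1.** The function $\phi:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing and strictly concave, with $\phi(0)=0$ and $\phi(g)/g\to0$ as $g\to\infty$.

**Assumption 2.** The profile $\theta$ has a density $f$ bounded away from zero and infinity. Each $v_i$ is continuous.

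VB does not state the growth condition on $\phi$, but without it even total surplus can be unbounded.

Write $f_i(\cdot|\theta_{-i})$ and $F_i(\cdot|\theta_{-i})$ for the conditional density and distribution function. Fix a lower bound $b\in(0,1]$ for all the $f_i$. I measure provision by $x=\phi(g)$, whose cost $C=\phi^{-1}$ is strictly convex. Define
$$\chi(z)=\arg\max_y\{zy-C(y)\},\qquad \Psi(z)=\max_y\{zy-C(y)\},\qquad S(\theta)=\theta_a+\sum_i\theta_i ,$$
where $y$ ranges over $\phi(\mathbb R_+)$. By Assumption 1, $\chi$ is single-valued, continuous and nondecreasing, and $\Psi'=\chi$.

A *voting rule* is a nonempty family $\mathcal I$ of subsets of $M$, closed under taking subsets. Its members are the sets of voters who can be overruled. Put $d=\max_{I\in\mathcal I}|I|$. The *quota* $q\in\{1,\dots,n\}$, which counts the agenda-setter's vote, is the rule $\mathcal I=\{I:|I|\le n-q\}$. Unanimity is $\mathcal I=\{\emptyset\}$.

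All functions are Borel. A function on $\Theta$ is *nondecreasing* if it is so in each coordinate. Such a function is bounded.

## 5. Second-best Mechanisms

A mechanism specifies provision $x(\theta)$, a lottery $\pi(\cdot|\theta)$ on $\mathcal I$, and transfers $t_i(\theta,I)$. Let $t_i(\theta)$ be the transfer averaged over the lottery, and put
$$U_i(\theta)=\theta_ix(\theta)-t_i(\theta)-v_i(\theta_i),\qquad e_i(\theta)=\sum_{I\ni i}\pi(I|\theta).$$
Thus $U_i$ is voter $i$'s rent and $e_i$ is the probability that he is overruled.

Fix $L>0$. Problem $\mathcal G_L$ is to maximize $\Pi=\mathbb E[\theta_ax-C(x)+\sum_it_i]$ subject to
$$\theta_ix(\theta)-t_i(\theta)\ge\theta_ix(s,\theta_{-i})-t_i(s,\theta_{-i})\qquad\text{for all }i,\theta,s,\tag{IC}$$
$$\theta_ix(\theta)-t_i(\theta,I)\ge v_i(\theta_i)-L\,\mathbf 1\{i\in I\}\qquad\text{for all }i,\theta,I\text{ with }\pi(I|\theta)>0.\tag{P}$$
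Truth-telling is optimal whatever the others report, in expectation over the lottery. Approval is required at every profile and after every draw.

Problem $\mathcal D_L$ adds the requirement that the mechanism be *deterministic*: each $\pi(\cdot|\theta)$ is a point mass. A deterministic mechanism is *anonymous* if permuting the reports leaves provision unchanged and permutes the transfers. VB's problem has a quota, deterministic anonymous mechanisms, and no constraint on the losses of those in $I$. As in VB's Theorems 1 and 2, the coalition may depend on the profile.

**Proposition 1.** *If $q\le n-2$, VB's problem has value $+\infty$. In particular, it has no solution.*

Some limit on coercion is therefore needed. Let
$$P=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\},\qquad K=-LP+\mathbb R^m_+ .$$
The set $K$ is closed and convex, and raising a coordinate never leads out of it.

**Lemma 1.** *A pair $(x,U)$ arises from a mechanism feasible in $\mathcal G_L$ if and only if $x$ is nondecreasing, there are functions $h_i$ with*
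$$U_i(\theta)=h_i(\theta_{-i})+\int_0^{\theta_i}x(s,\theta_{-i})\,ds-v_i(\theta_i),\tag{1}$$
*and $U(\theta)\in K$ for every $\theta$. For $\mathcal D_L$, the last condition becomes: $U_i(\theta)\ge-L$ for all $i$, and $\{i:U_i(\theta)<0\}\in\mathcal I$. In both cases*
$$\Pi=\mathbb E\Big[Sx-C(x)-\sum_i(U_i+v_i)\Big].\tag{2}$$

## 6. Linear Reservation Utility Profile

A small example shows what form the multipliers must take. Let $n=q=3$, $\theta_a=1$ and $\phi(g)=\ln(1+g)$, with independent uniform types. The outside option is $g^\circ=1$ with equal cost shares, so $v_i(s)=s\ln2-\frac13$.

**Proposition 2.** *In this example, with $\sigma=\theta_1+\theta_2$, optimal provision is*
$$g^*(\theta)=\operatorname{median}\{2\sigma-2,\ 1,\ 2\sigma\}\quad\text{a.e.}$$
*There are no distribution functions $\gamma_1(\theta_1),\gamma_2(\theta_2)$ for which $g^*(\theta)$ almost everywhere maximizes*
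$$\Big[\theta_a+\sum_i\Big(\theta_i-\frac{\gamma_i(\theta_i)-F_i(\theta_i)}{f_i(\theta_i)}\Big)\Big]\phi(g)-g .$$

The formula for $g^*$ agrees with VB's Proposition 1. The second statement reflects the fact that the types of one voter who earn no rent depend on the other voter's report.

## 7. Main Results

**Definition.** A *shadow system* $\gamma$ assigns, measurably, to each $i$ and $\theta_{-i}$ the distribution function $\gamma_i(\cdot|\theta_{-i})$ of a probability measure on $[0,1]$.

Given $\gamma$, let $\mu_i$ be the law of the profile obtained by drawing $\theta_{-i}$ from the prior and then $\theta_i$ from $\gamma_i(\cdot|\theta_{-i})$. Put $\nu=\sum_i\mu_i$ and $\lambda_i=d\mu_i/d\nu$. The number $\lambda_i(\theta)$ is voter $i$'s relative shadow price at $\theta$.

The *virtual surplus* is
$$S_\gamma(\theta)=\theta_a+\sum_i\Big(\theta_i-\frac{\gamma_i(\theta_i|\theta_{-i})-F_i(\theta_i|\theta_{-i})}{f_i(\theta_i|\theta_{-i})}\Big).$$
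It satisfies $|S_\gamma|\le B:=|\theta_a|+m+m/b$. Its *ironing* $\bar S_\gamma$ is the nondecreasing function closest to it in $L^2$ of the prior. Finally, let
$$D(\gamma)=\mathbb E\,\Psi(\bar S_\gamma)-\sum_i\int v_i\,d\mu_i+L\int\max_{I\in\mathcal I}\sum_{i\in I}\lambda_i\,d\nu .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every voting rule and every $L>0$, problem $\mathcal G_L$ has a solution, and its value is $\min_\gamma D(\gamma)$. All solutions have the same provision almost everywhere. A feasible mechanism is optimal if and only if there is a shadow system $\gamma$ such that:*

- $(\mathcal A)$ *for each $i$, $U_i=-Le_i$ holds $\mu_i$-almost everywhere;*
- $(\mathcal B)$ *$x=\chi(\bar S_\gamma)$ almost everywhere;*
- $(\mathcal C)$ *for $\nu$-almost every $\theta$, the lottery $\pi(\cdot|\theta)$ is concentrated on $\arg\max_{I\in\mathcal I}\sum_{i\in I}\lambda_i(\theta)$.*

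*Every minimizer of $D$ satisfies these conditions with every solution.*

Condition $(\mathcal A)$ places shadow prices only where (P) binds. Condition $(\mathcal B)$ says that provision maximizes ironed virtual surplus. Under a quota, $(\mathcal C)$ says that the voters overruled are those with the $n-q$ highest shadow prices, up to ties and zero prices.

Under unanimity, $e_i=0$, condition $(\mathcal C)$ is vacuous, and $L$ plays no role. Denote the unanimity value by $V_U$ and the unanimity provision by $x_U$.

Problem $\mathcal D_L$ is in general not convex. It can nevertheless be solved exactly for large $L$, the regime closest to VB's.

**Theorem 2.** *Suppose also that each $v_i$ is $\kappa$-Lipschitz and that*
$$L\ge L^*:=\frac{\kappa+\chi(B+m/b)}{b}.$$
*For every voting rule, the value of $\mathcal D_L$ is $V_U+dL$, and every solution has $x=x_U$ almost everywhere. One solution runs an optimal unanimity mechanism and charges an extra $L$ to each member of a fixed largest set in $\mathcal I$.*

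*If $L>L^*$, a feasible deterministic mechanism is optimal if and only if, almost everywhere, $x=x_U$, exactly $d$ voters have $U_i<0$, and $\min_sU_i(s,\theta_{-i})\in\{0,-L\}$ for each $i$.*

For arbitrary $L$, I turn to large symmetric electorates.

**Assumption 3.** Types are i.i.d. with density $f_0$, where $b\le f_0\le\bar b$. All voters have the same $\kappa$-Lipschitz reservation utility $v$. The rule is a quota $q$. Provision is restricted to $x\le\bar y$, for a given $\bar y>0$ in the range of $\phi$.

Put $\alpha=(q-1)/m$. For $y\in[0,\bar y]$ and $p\in[0,1]$, define
$$w_y(s)=sy-v(s),\qquad r(y)=\min_sw_y(s),$$
$$\tau_y(p)=\max\big\{T\le r(y)+L:\ \Pr(w_y(\theta_1)\ge T)\ge p\big\}.$$
Thus $\tau_y(p)$ is the largest permitted lump-sum tax that a share $p$ of types accepts. Let $R(y,\cdot)$ be the least concave majorant of $\tau_y$, and set
$$H(y)=\theta_ay-C(y)+mR(y,\alpha).$$

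**Theorem 3.** *Under Assumptions 1–3 there is a constant $c$, depending only on $f_0,v,L,\bar y$, such that the following hold for all $m$ and $q$.*

1. *Every feasible deterministic mechanism, anonymous or not, satisfies $\Pi\le\mathbb E\,H(x(\theta))+cm^{3/4}$.*
2. *If $f_0$ and $v$ are real analytic on a neighbourhood of $[0,1]$, the error in part 1 can be replaced by $c\sqrt m$. There are such primitives for which this order cannot be improved, whatever the quota.*
3. *For every $y\in[0,\bar y]$ there is a feasible deterministic anonymous mechanism, with $x\equiv y$ and at most three tax levels, such that $\Pi\ge H(y)-c\sqrt m$.*

The deterministic value is therefore $\max_yH(y)$ up to these errors, whether or not anonymity is imposed. The mechanism in part 3 meets the quota at every profile.

## 8. Implications

### 8.1. The shape of the coalition

Suppose that $\tau_y(\alpha)=R(y,\alpha)$ at a maximizer $y$ of $H$. The construction for Theorem 3 can then use only the taxes $\tau_y(\alpha)$ and $r(y)$, so every loser has a type in $\{s:w_y(s)<\tau_y(\alpha)\}$. This set is an interval when $v$ is concave, and the complement of an interval when $v$ is convex. These are the two shapes described by VB.

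The condition can fail. In the setting of Theorem 2 with $L>L^*$, an optimal $U_i$ varies by at most $\kappa+\chi(B)<L$ as $\theta_i$ varies. Hence, for almost every $\theta_{-i}$, whether voter $i$ loses does not depend on his own type.

For uniform types and $v(s)=sy^\circ-t^\circ$, we have $\tau_y(p)=r(y)+\min\{L,(1-p)|y-y^\circ|\}$ for $p>0$, and $\tau_y(0)=r(y)+L$. Therefore
$$R(y,\alpha)=t^\circ-(y^\circ-y)^++\min\big\{L,\ (1-\alpha)\max\{L,|y-y^\circ|\}\big\}.$$
For $0<\alpha<1$, the equality $\tau_y(\alpha)=R(y,\alpha)$ holds exactly when $|y-y^\circ|\ge L$, that is, when the reform is large relative to the permitted loss.

### 8.2. Lotteries and efficiency

Let $\eta$ be the error of the best uniform approximation of $\Psi$ on $[\theta_a,\theta_a+m]$ by polynomials of degree at most $m-1$.

**Proposition 3.** *Consider a quota $2\le q\le n-1$. For all sufficiently large $L$, optimal provision in $\mathcal G_L$ loses at most $2m\eta$ of first-best surplus:*
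$$\mathbb E\big[\Psi(S)-(Sx-C(x))\big]\le2m\eta .$$

For example, let $\phi(g)=2\sqrt g$, $\theta_a\ge0$ and $n\ge4$. Then $\Psi(z)=z^2$ for $z\geq 0$, so $\eta=0$. For large $L$, a selfish politician who can use lotteries provides exactly the efficient level $g=S^2$. Without lotteries, with independent uniform types and $v_i=0$, Theorems 1 and 2 give $g=\big((\theta_a+\sum_i(2\theta_i-1))^+\big)^2$ for large $L$; take $\gamma_i\equiv1$.

## 9. Extensions

### 9.1. Anonymity under unanimity

Theorem 1 also solves the unanimity problem when anonymity is imposed on asymmetric voters. An anonymous mechanism has the same payoff under $f$ as under the average of $f$ over permutations. It meets all participation constraints exactly when it meets them for $v=\max_iv_i$. Apply Theorem 1 to these symmetric primitives, and average the resulting $(x,U)$ over permutations. By Lemma 1 and the concavity of (2), the average is anonymous and optimal.

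### 9.2. Random provision

Allowing provision to be random does not raise the value of $\mathcal G_L$. Let $x(\theta)$ be the mean of $\phi(g)$ at $\theta$. Then $(x,U)$ still satisfies the conditions of Lemma 1, and $C(x(\theta))$ is at most the expected cost.

## 10. Conclusions

With bounded losses and coalition lotteries, the politician's problem has a complete characterization under every voting rule. Two deterministic cases are not solved exactly here. The first is $\mathcal D_L$ with $L<L^*$, or with anonymity imposed, where beyond unanimity I obtain only the approximation in Theorem 3. The second is VB's problem with $q=n-1$ and no bound on losses. Also, as in VB, approval is a constraint at truthful reports; I do not model a voter who misreports and then blocks the proposal.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Here $m\ge2$. Start from $g=0$ and $t_i=-\max_j\|v_j\|_\infty$, which every voter accepts. Partition $[0,1]$ into $m-1$ intervals of equal length. Charge voter $i$ an additional $Z>0$ if the other voters' reports occupy each interval exactly once.

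This mechanism is deterministic and anonymous. It satisfies (IC), because no voter's report affects provision or his own tax. If anyone is charged, then one interval contains two reports and every other interval contains one. Exactly the two voters who share an interval are charged, so the quota is met. Such profiles have positive probability, and hence $\Pi\to\infty$ as $Z\to\infty$. ∎

### A.2. Proof of Lemma 1

Fix $\theta_{-i}$ and let $W_i=U_i+v_i$. Condition (IC) says that, for $s<s'$,
$$(s'-s)\,x(s,\theta_{-i})\le W_i(s',\theta_{-i})-W_i(s,\theta_{-i})\le(s'-s)\,x(s',\theta_{-i}).$$
This is equivalent to monotonicity together with (1). Averaging (P) over the lottery gives $U\ge-Le$, so $U\in K$.

Conversely, for $u\in K$, consider the lotteries $\pi$ with $u\ge-L\sum_I\pi(I)\mathbf 1_I$. This correspondence has nonempty compact values and a closed graph, so it has a Borel selection. Apply the selection to $U(\theta)$, and set
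$$t_i(\theta,I)=\theta_ix(\theta)-v_i(\theta_i)-U_i(\theta)-Le_i(\theta)+L\mathbf 1\{i\in I\}.$$
These transfers satisfy (P) and produce the rents $U$. The deterministic case and (2) follow from the definitions. ∎

### A.3. Proof of Theorem 1

I identify $(x,U)$ with $(x,h)$ through (1).

**Lemma 2 (ironing).** *Let $|Z|\le B$. There is a nondecreasing $\bar Z$ closest to $Z$ in $L^2$, unique a.e., and it can be taken with $|\bar Z|\le B$. Every nondecreasing provision rule $x$ satisfies*
$$\mathbb E[Zx-C(x)]\le\mathbb E\,\Psi(\bar Z),$$
*with equality if and only if $x=\chi(\bar Z)$ a.e.*

*Proof.* The nondecreasing functions with values in $[-B,B]$ form a convex subset of $L^2$. It is closed: pass to an a.e. convergent subsequence and take the pointwise upper limit. Let $\bar Z$ be the projection of $Z$ on this set. Truncation at $\pm B$ does not increase the distance to $Z$, so $\bar Z$ is closest in the convex cone of all nondecreasing functions. It is unique by strict convexity of the squared norm. Moreover, $\mathbb E[(Z-\bar Z)x]\le0$ for every nondecreasing $x$.

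If $\psi$ is Lipschitz, then $\bar Z\pm\varepsilon\psi(\bar Z)$ is nondecreasing for small $\varepsilon$. Hence $\mathbb E[(Z-\bar Z)\psi(\bar Z)]=0$. By uniform approximation on $[-B,B]$, this also holds for $\psi=\chi$. Now
$$\mathbb E[Zx-C(x)]\le\mathbb E[\bar Zx-C(x)]\le\mathbb E\,\Psi(\bar Z).$$
Both inequalities are equalities at $x=\chi(\bar Z)$, and the second is strict unless $x=\chi(\bar Z)$ a.e. ∎

**Lemma 3 (duality gap).** *Let $\gamma$ be a shadow system. If $x$ is nondecreasing and each $h_i$ is bounded below, then*
$$\Pi=\mathbb E[S_\gamma x-C(x)]-\sum_i\int(U_i+v_i)\,d\mu_i.\tag{3}$$
*Every feasible mechanism satisfies $\Pi\le D(\gamma)$, with equality if and only if $(\mathcal A)$, $(\mathcal B)$ and $(\mathcal C)$ hold.*

*Proof.* The prior and $\mu_i$ give $\theta_{-i}$ the same law. By (1) and Fubini's theorem,
$$\mathbb E[U_i+v_i]=\mathbb Eh_i+\mathbb E\Big[x\,\frac{1-F_i}{f_i}\Big],\qquad\int(U_i+v_i)\,d\mu_i=\mathbb Eh_i+\mathbb E\Big[x\,\frac{1-\gamma_i}{f_i}\Big].$$
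Substituting in (2) gives (3). If some $\mathbb Eh_i=\infty$, both sides of (3) equal $-\infty$.

A feasible mechanism has $U_i\ge-L$, so (3) applies and gives
$$\begin{aligned}D(\gamma)-\Pi={}&\sum_i\int(U_i+Le_i)\,d\mu_i+\Big(\mathbb E\,\Psi(\bar S_\gamma)-\mathbb E[S_\gamma x-C(x)]\Big)\\&+L\int\Big(\max_{I\in\mathcal I}\sum_{i\in I}\lambda_i-\sum_i\lambda_ie_i\Big)d\nu .\end{aligned}$$
The first term is nonnegative by (P), the second by Lemma 2, and the third because $e$ is the mean of $\mathbf 1_I$ under $\pi$. They vanish exactly under $(\mathcal A)$, $(\mathcal B)$ and $(\mathcal C)$, respectively. ∎

The measures $\mu_i$ may be singular with respect to the prior, so feasibility almost everywhere would not suffice in Lemma 3. The next lemma restores feasibility at every profile. Put $\bar x=\chi(B)$.

**Lemma 4 (regularization).** *Let $x$ be nondecreasing with values in $[0,\bar x]$, let $h$ be bounded, and suppose $U\in K$ almost everywhere. Then:*

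1. *there are uniformly bounded, continuous, everywhere feasible pairs $(x^\varepsilon,h^\varepsilon)$, with $x^\varepsilon\le\bar x$, that converge to $(x,h)$ a.e.;*
2. *there is an everywhere feasible pair, with provision at most $\bar x$, that equals $(x,h)$ a.e.*

*Proof.* For bounded $y$ and $0<\varepsilon<1$, let
$$T_\varepsilon y(\theta)=\int_\Theta y\big((1-\varepsilon)\theta+\varepsilon z\big)\,dz .$$
This is the average of $y$ over a cube of side $\varepsilon$ that contains $\theta$. It is continuous in $\theta$, and it converges to $y$ a.e. by Lebesgue's differentiation theorem. The operator $T_\varepsilon$ preserves monotonicity.

Let $\omega$ be a common modulus of continuity of the $v_i$, and let $W_i=U_i+v_i$. Set
$$x^\varepsilon=(1-\varepsilon)T_\varepsilon x,\qquad U_i^\varepsilon=T_\varepsilon W_i+\omega(\varepsilon)-v_i .$$
A change of variable in (1) gives
$$T_\varepsilon W_i(\theta)-T_\varepsilon W_i(0,\theta_{-i})=\int_0^{\theta_i}x^\varepsilon(s,\theta_{-i})\,ds .$$
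So $(x^\varepsilon,U^\varepsilon)$ satisfies (1) with $h_i^\varepsilon=T_\varepsilon W_i(0,\cdot)+\omega(\varepsilon)$. This function differs from the corresponding $(m-1)$-dimensional cube average of $h_i$ by at most $\varepsilon\bar x+\omega(\varepsilon)$. Hence $h_i^\varepsilon\to h_i$ a.e.

Since $|T_\varepsilon v_i-v_i|\le\omega(\varepsilon)$, we have $U^\varepsilon\ge T_\varepsilon U$. Since $K$ is closed and convex, $T_\varepsilon U(\theta)\in K$ for every $\theta$. This proves part 1.

For part 2, take the pointwise upper limits of $x^\varepsilon$ and $h_i^\varepsilon$ along $\varepsilon=1/k$. The resulting provision is nondecreasing. By the reverse Fatou lemma, the resulting rents satisfy $\tilde U_i(\theta)\ge\limsup U_i^\varepsilon(\theta)$ for every $i$ and $\theta$. Thus $\tilde U(\theta)$ dominates a limit point of a bounded sequence in $K$, and so lies in $K$. ∎

**Step 1: existence when $x\le\bar x$.** Let $\bar V$ be the value of $\mathcal G_L$ with this extra restriction, and let $A=\max_i\|v_i\|_\infty$. Feasibility implies $h_i\ge-A-L$. Replacing $h_i$ by $\min\{h_i,A\}$ preserves feasibility, because $h_i=A$ implies $U_i\ge0$. It does not lower $\Pi$.

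Consider the pairs $(x,h)$ such that $x$ is nondecreasing with values in $[0,\bar x]$, $|h_i|\le A+L$, and $U\in K$ a.e. They form a nonempty, bounded, convex set in a product of $L^2$ spaces. The set is closed, since (1) is continuous in $L^2$ and $K$ is closed. It is therefore weakly compact. The payoff (2) is concave and norm-continuous on it, hence weakly upper semicontinuous, and attains its maximum.

By Lemma 4, this maximum equals $\bar V$, is attained by a feasible mechanism, and is the supremum of $\Pi$ over continuous feasible pairs with $x\le\bar x$.

**Step 2: multipliers.** I use the Lagrange multiplier theorem (Luenberger, 1969, §8.3, Theorem 1) in the following form. Let $\Pi$ be concave on a convex set $\Omega$, and let $G$ be an affine map from $\Omega$ to an ordered normed space. Suppose that $G$ takes some value in the interior of the positive cone, and that $\sup\{\Pi:G\ge0\}$ is finite. Then this supremum equals $\sup_\Omega(\Pi+z^*G)$ for some positive continuous linear functional $z^*$.

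Let $\Omega$ consist of the continuous triples $(x,h,k)$ in which $x:\Theta\to[0,\bar x]$ is nondecreasing, $h$ is unrestricted, and $k:\Theta\to K$. Let $G=U-k$, in the space of continuous maps $\Theta\to\mathbb R^m$. The choice $x=0$, $h_i=A+1$, $k=0$ gives an interior point. By Step 1 and the Riesz representation theorem, there are finite positive measures $\mu_i$ on $\Theta$ with
$$\bar V=\sup_\Omega\Big\{\Pi+\sum_i\int(U_i-k_i)\,d\mu_i\Big\}.\tag{4}$$

Adding a continuous function $\psi(\theta_{-i})$ to $h_i$ changes the expression in braces by $\int\psi\,d\mu_i-\mathbb E\psi$. The supremum is finite, so this difference is zero for every $\psi$. Thus $\mu_i$ gives $\theta_{-i}$ its prior law. Disintegrating the $\mu_i$ yields a shadow system $\gamma$.

**Step 3: evaluation of (4).** By (3), the expression in braces equals
$$\mathbb E[S_\gamma x-C(x)]-\sum_i\int v_i\,d\mu_i-\int\lambda\cdot k\,d\nu .$$
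The supremum of the first term is $\mathbb E\,\Psi(\bar S_\gamma)$. Lemma 2 gives the upper bound. The functions $T_\varepsilon\chi(\bar S_\gamma)$ are continuous, nondecreasing and at most $\bar x$, and they approach it.

For $k\in K$ we have $-\lambda\cdot k\le L\max_I\sum_{i\in I}\lambda_i$. To approach this bound, choose a maximizer $I(\theta)$ measurably and approximate $\mathbf 1_{I(\theta)}$ in $L^1(\nu)$ by continuous maps. Compose these maps with the Euclidean projection on $P$, which does not increase the error, and multiply by $-L$. Hence $\bar V=D(\gamma)$.

**Step 4: conclusion.** By Lemma 3, every feasible mechanism has $\Pi\le D(\gamma)=\bar V$, whether or not $x\le\bar x$. So the mechanism of Step 1 solves $\mathcal G_L$, and $\gamma$ minimizes $D$. The equality case of Lemma 3 now gives the characterization, for every minimizer of $D$. Applying $(\mathcal B)$ with one fixed minimizer gives uniqueness of provision. ∎

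### A.4. Proof of Proposition 2

Let $x=\ln(1+g^*)$. For $j\ne i$, let
$$U_i(\theta)=\int_{1-\theta_j}^{\theta_i}\big(x(s,\theta_j)-\ln2\big)\,ds .$$
Then $U_i\ge0$, with equality on the band $\frac12\le\sigma\le\frac32$. Put $\gamma_i(s|\theta_j)=\operatorname{median}\{0,s+\theta_j-\frac12,1\}$ for $s<1$, and $\gamma_i(1|\theta_j)=1$. Each $\mu_i$, including any mass at $s=0$ or $s=1$, is concentrated on the band. So $(\mathcal A)$ holds.

Almost everywhere, $S_\gamma=1+2\sigma-\gamma_1-\gamma_2=1+g^*$, which is nondecreasing. Since $\chi(z)=\ln z$ for $z\ge1$, condition $(\mathcal B)$ holds. Theorem 1 gives the first statement.

Since $g^*>0$ a.e., multipliers depending only on own types would make $g^*$ additively separable a.e., by the first-order condition. By continuity, this would force
$$g^*(0,0)+g^*(\tfrac12,\tfrac12)=g^*(0,\tfrac12)+g^*(\tfrac12,0),$$
which reads $1=2$. ∎

### A.5. Proof of Theorem 2

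The proposed mechanism is feasible and earns $V_U+dL$. For the upper bound, take any feasible deterministic mechanism. Put
$$\hat x=\chi(B+m/b),\qquad a_i(\theta_{-i})=-\min_sU_i(s,\theta_{-i}),\qquad\delta_i(\theta_{-i})=\Pr(U_i<0\,|\,\theta_{-i}).$$
Feasibility gives $a_i\le L$ and $\sum_i\mathbb E\delta_i\le d$. I claim that
$$\delta_i<1\quad\Longrightarrow\quad a_i\le L^*\delta_i+\tfrac1b\,\mathbb E[(x-\hat x)^+\,|\,\theta_{-i}].\tag{5}$$
This is clear if $a_i\le0$. Otherwise the continuous function $U_i(\cdot,\theta_{-i})$ takes both negative and nonnegative values. There is then an interval, with a minimizer at one end and a zero at the other, inside which $U_i<0$. Its length is at most $\delta_i/b$. By (1), the slope of $U_i$ is a.e. at most $\kappa+\hat x+(x-\hat x)^+$ in absolute value. Integrating over the interval proves (5).

Since $a_i\le L$ and $L^*\le L$, the inequality in (5), with $L$ in place of $L^*$, holds for all values of $\delta_i$. Let $\gamma$ minimize $D$ for the unanimity rule, and let $\tilde x=\min\{x,\hat x\}$. By (3) and $U_i\ge-a_i$,
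$$\begin{aligned}\Pi+\sum_i\int v_i\,d\mu_i&\le\mathbb E[S_\gamma x-C(x)]+\sum_i\mathbb Ea_i\\&\le\mathbb E\big[S_\gamma x-C(x)+\tfrac mb(x-\hat x)^+\big]+dL\\&\le\mathbb E[S_\gamma\tilde x-C(\tilde x)]+dL\\&\le\mathbb E\,\Psi(\bar S_\gamma)+dL .\end{aligned}$$
The third inequality uses $S_\gamma\le B$ and the fact that $C(y)-C(\hat x)>(B+m/b)(y-\hat x)$ for $y>\hat x$. The fourth is Lemma 2. Hence $\Pi\le V_U+dL$. Equality in the last two steps forces $x=\tilde x=x_U$ a.e.

Now let $L>L^*$. At an optimum, equality in the second step requires $a_i=L\delta_i$ a.e. and $\sum_i\mathbb E\delta_i=d$. By (5), $\delta_i\in\{0,1\}$ a.e. This gives the stated conditions.

Conversely, suppose these conditions hold. For a.e. $\theta_{-i}$, the rent $U_i(\cdot,\theta_{-i})$ varies by at most $\kappa+\chi(B)<L$. So $a_i=L\delta_i$, and $\sum_i\mathbb Ea_i=dL$. By $(\mathcal A)$, the optimal unanimity rents have minimum zero over $\theta_i$ for a.e. $\theta_{-i}$. By (1), they therefore equal $U_i+a_i$ a.e. Then (2) gives $\Pi=V_U+dL$. ∎

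### A.6. Proof of Theorem 3

Put $\Lambda=\max\{L,(\bar y+\kappa)/b\}$.

**Lemma 5 (the price of a vote).**

1. *$|R(y,p)-R(y',p)|\le|y-y'|$.*
2. *$r(y)\le\tau_y(p)\le R(y,p)\le r(y)+\Lambda(1-p)$.*
3. *There are $\beta,p_1,p_2\in[0,1]$ with $\beta p_1+(1-\beta)p_2=\alpha$ and $R(y,\alpha)=\beta\tau_y(p_1)+(1-\beta)\tau_y(p_2)$.*
4. *There is a least $\ell(y,\alpha)\in[0,\Lambda]$ such that $R(y,p)\le R(y,\alpha)+\ell(y,\alpha)(\alpha-p)$ for all $p$.*

*Proof.* Since $|w_y-w_{y'}|\le|y-y'|$, the same bound holds for $r$, $\tau$ and $R$. This is part 1.

For part 2, all types accept the tax $r(y)$. The upper bound on $\tau_y(p)$ is immediate if $p=0$. If $p>0$, then $w_y$ reaches $T=\tau_y(p)$. Being $(\bar y+\kappa)$-Lipschitz, it lies below $T$ on an interval of length at least $(T-r(y))/(\bar y+\kappa)$. Hence $1-p\ge b(T-r(y))/(\bar y+\kappa)$. The resulting affine bound on $\tau_y$ also bounds $R(y,\cdot)$.

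For part 3, the concave majorant on an interval is the supremum over two-point mixtures. The supremum is attained because $\tau_y$ is bounded and upper semicontinuous.

For part 4, the concave function $R(y,\cdot)$ is largest at $p=0$ and equals $r(y)$ at $p=1$. By part 2, all its chords have slopes in $[-\Lambda,0]$. So the admissible $\ell\in[0,\Lambda]$ form a nonempty closed set. ∎

**Lemma 6 (influence).** *Let $Y:\Theta\to[0,A]$ be nondecreasing. Put $Y_i=Y(\frac12,\theta_{-i})$ and $J_i(Y)=\int_0^1|Y(s,\theta_{-i})-Y_i|\,ds$. Then*
$$\sum_i\mathbb EJ_i(Y)\le A\sqrt{m/b},\qquad\sum_i\mathbb E|Y-Y_i|\le\bar bA\sqrt{m/b}.$$

*Proof.* Let $\psi(s)=\operatorname{sgn}(s-\frac12)/f_0(s)$. By monotonicity, $J_i(Y)=\mathbb E[Y\psi(\theta_i)\,|\,\theta_{-i}]$. The variables $\psi(\theta_i)$ are independent, with mean zero and variance at most $1/b$. Cauchy–Schwarz, applied to $\mathbb E[Y\sum_i\psi(\theta_i)]$, gives the first bound. The second follows from $f_0\le\bar b$. ∎

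**A general upper bound.** Take a feasible deterministic mechanism. Define the following functions of $\theta_{-i}$:
$$y_i=x(\tfrac12,\theta_{-i}),\quad \hat t_i=t_i(\tfrac12,\theta_{-i}),\quad J_i=J_i(x),\quad p_i=\Pr(U_i\ge0\,|\,\theta_{-i}).$$
By (1), for every $s$,
$$U_i(s,\theta_{-i})-\big(w_{y_i}(s)-\hat t_i\big)=\int_{1/2}^s\big(x(s',\theta_{-i})-y_i\big)\,ds'\in[0,J_i].\tag{6}$$
The upper bound in (6) gives $\hat t_i-J_i\le w_{y_i}(s)-U_i(s,\theta_{-i})$. At a minimizer of $w_{y_i}$, the right side is at most $r(y_i)+L$. At an approving type, it is at most $w_{y_i}(s)$. Hence $\hat t_i-J_i\le\tau_{y_i}(p_i)$. The lower bound in (6) gives $t_i(\theta)\le\hat t_i+|x(\theta)-y_i|$. Together,
$$t_i\le R(y_i,p_i)+J_i+|x-y_i|.\tag{7}$$

Suppose that $\tilde\ell:[0,\bar y]\to[0,\Lambda]$ has total variation at most $A$, and that
$$R(y,p)\le R(y,\alpha)+\tilde\ell(y)(\alpha-p)+\varepsilon\qquad\text{for all }y,p.\tag{8}$$
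By (7) and Lemma 5(1),
$$t_i\le R(x,\alpha)+\tilde\ell(y_i)(\alpha-p_i)+\varepsilon+J_i+2|x-y_i| .$$

Let $z_i=\mathbf 1\{U_i\ge0\}$. The quota gives $\sum_i(\alpha-z_i)\le0$ at every profile. Since $y_i$ does not depend on $\theta_i$,
$$\begin{aligned}\sum_i\mathbb E[\tilde\ell(y_i)(\alpha-p_i)]&=\sum_i\mathbb E[\tilde\ell(y_i)(\alpha-z_i)]\\&\le\mathbb E\Big[\tilde\ell(x)\sum_i(\alpha-z_i)\Big]+\sum_i\mathbb E|\tilde\ell(x)-\tilde\ell(y_i)|\\&\le\bar bA\sqrt{m/b}.\end{aligned}$$
For the last step, let $\Gamma(y)$ be the variation of $\tilde\ell$ on $[0,y]$. Then $|\tilde\ell(x)-\tilde\ell(y_i)|\le|\Gamma(x)-\Gamma(y_i)|$, and Lemma 6 applies to $\Gamma\circ x$. Applying Lemma 6 to $x$ as well, we obtain
$$\Pi\le\mathbb EH(x)+m\varepsilon+\big(\bar bA+(1+2\bar b)\bar y\big)\sqrt{m/b}.\tag{9}$$

**Part 1.** Split $[0,\bar y]$ into $N=\lceil m^{1/4}\rceil$ equal intervals. On each, let $\tilde\ell$ be the value of $\ell(\cdot,\alpha)$ at the left endpoint. By Lemma 5, (8) holds with $\varepsilon=2\bar y/N$, and we may take $A=N\Lambda$. The error in (9) is then $O(m^{3/4})$.

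**Part 2.** It suffices to bound the variation of $\ell(\cdot,\alpha)$ uniformly in $\alpha$, since (9) then applies with $\varepsilon=0$. I use the following published facts. The real field with restricted analytic functions is o-minimal (van den Dries, 1986). In an o-minimal structure (van den Dries, 1998, Chapter 3):

- the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals;
- the members of a definable family of functions of one variable are piecewise monotone, with a uniformly bounded number of pieces.

Both $v$ and the distribution function of $f_0$ are definable on $[0,1]$. The sets $\{s:w_y(s)\ge T\}$ thus have boundedly many components, whose endpoints are definable in $(y,T)$. Hence $\Pr(w_y(\theta_1)\ge T)$ is definable. So are $\tau$, $R$ and $\ell$, which are given from it by first-order formulas; for $R$, use two-point mixtures. Therefore $\ell(\cdot,\alpha)$ has a number of monotone pieces bounded independently of $\alpha$. Its values lie in $[0,\Lambda]$, so its variation is uniformly bounded.

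For sharpness, take uniform types, $v=0$, $\theta_a=0$, $L\ge\bar y$ and a fixed $\phi$. Lemma 5(2), with $b=1$ and $\kappa=0$, gives $H\le dL$. Let $X=\sum_i(2\theta_i-1)$ and $x=\bar y\,\mathbf 1\{X>0\}$. Put $h_i=-L$ for $d$ fixed voters and $h_i=0$ for the rest. This mechanism is feasible. By (3) with $\gamma_i\equiv1$ and the central limit theorem,
$$\Pi\ge dL+\bar y\,\mathbb EX^+-C(\bar y)=dL+(\bar y+o(1))\sqrt{m/(6\pi)} .$$

**Part 3.** Fix $y$, and write $r=r(y)$ and $R=R(y,\alpha)$. Recall that $d=m(1-\alpha)$. If $d=0$, then $R=r$, and it suffices to charge everyone $r$. Assume $d\ge1$.

Take $\beta,p_1,p_2$ from Lemma 5(3). For $k=1,2$, let
$$T_k=\tau_y(p_k)\in[r,r+L],\qquad N_k=\{s:w_y(s)<T_k\}.$$
Then $\Pr(N_k)\le1-p_k$.

*Labels.* The *class* $j(s)\in\{0,1,2\}$ of a type $s$ is the number of indices $k$ with $s\in N_k$. The sets $N_1,N_2$ are nested, so each is a union of classes. Let $\xi(s)\in[0,1)$ be
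$$\xi(s)=\Pr\big(\theta_1\le s\,\big|\,j(\theta_1)=j(s)\big)\bmod1,$$
with $\xi=0$ on null classes. Conditional on any class of positive probability, $\xi(\theta_1)$ is uniform. Put $\zeta=j+\xi$ and
$$\Delta(\theta)=\sup_J\big|\#\{l:\zeta(\theta_l)\in J\}-m\Pr(\zeta(\theta_1)\in J)\big|,$$
where $J$ ranges over real intervals. Let $\Delta_i(\theta_{-i})$ be one plus the same supremum with voter $i$ left out of the count. Then $\Delta\le\Delta_i\le\Delta+2$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $m$ i.i.d. draws is at uniform distance more than $\varepsilon$ from the true one with probability at most $2e^{-2m\varepsilon^2}$. It gives $\mathbb E\Delta\le\sqrt{2\pi m}$.

*The mechanism.* Give voter $i$ the position $o_i=\sum_{l\ne i}\xi(\theta_l)\bmod1$ on the circle $\mathbb R/\mathbb Z$. For $u\ge0$, define
$$\rho(u)=(1-12u/d)^+,\qquad O_1(u)=[0,\ \beta\rho(u)),\qquad O_2(u)=[\beta,\ \beta+(1-\beta)\rho(u)).$$
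These two arcs are disjoint and shrink as $u$ grows. Provide $y$. Charge voter $i$ the tax $T_k$ if $o_i\in O_k(\Delta_i)$, and charge him $r$ if $o_i$ lies in neither arc.

Each tax is the same symmetric function of the other voters' reports. The mechanism is therefore deterministic, anonymous and incentive compatible. No tax exceeds $r+L$, so $U_i\ge-L$.

*A counting bound.* At every profile, for every arc $O$ and every union of classes $E$,
$$\big|\#\{i:\theta_i\in E,\ o_i\in O\}-m\Pr(E)\,|O|\big|\le6\Delta.\tag{10}$$
Indeed, $o_i\in O$ means that $\xi(\theta_i)$ lies in the arc $\sum_{l}\xi(\theta_l)-O$, which is the same for all $i$. The voters counted are thus those whose $\zeta$ lies in a union of at most six disjoint intervals, of total probability $\Pr(E)|O|$.

*The quota.* A voter loses only if $\theta_i\in N_k$ and $o_i\in O_k(\Delta_i)\subseteq O_k(\Delta)$ for some $k$. If $\rho(\Delta)=0$, nobody loses. Otherwise, by (10), the number of losers is at most
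$$m\rho(\Delta)\big[\beta(1-p_1)+(1-\beta)(1-p_2)\big]+12\Delta=d\rho(\Delta)+12\Delta=d .$$

*Revenue.* Use $O_k(\Delta_i)\supseteq O_k(\Delta+2)$, and apply (10) with $E=[0,1]$. This gives
$$\begin{aligned}\sum_i(t_i-r)&\ge m(R-r)\,\rho(\Delta+2)-12L\Delta\\&\ge m(R-r)-12\Lambda(\Delta+2)-12L\Delta,\end{aligned}$$
where the last step uses $m(R-r)\le\Lambda d$ from Lemma 5(2). Taking expectations,
$$\Pi\ge H(y)-24\Lambda\big(1+\sqrt{2\pi m}\big).\qquad∎$$

### A.7. Proof of Proposition 3

Here $1\le d\le m-1$. Let $p$ be the approximating polynomial. Every monomial of $p(S(\theta))$ omits at least one of the $m$ variables. So does each $v_i(\theta_i)$, since $m\ge2$. Hence there are continuous functions $k_i$ with
$$m\,p(S)-\sum_iv_i=\sum_ik_i(\theta_{-i}).$$
Set
$$x=\chi(S),\qquad U_i=\Psi(S)-v_i-k_i+\eta-dL/m .$$
Because $\Psi'=\chi$, equation (1) holds. Moreover $-dL\le\sum_iU_i\le-dL+2m\eta$.

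As $L\to\infty$, each $-U_i/L$ converges uniformly to $d/m\in(0,1)$. For large $L$, therefore,
$$-U/L\in\Big\{e\in[0,1]^m:\sum_ie_i\le d\Big\}=P,$$
and the pair is feasible. By (2), its payoff is at least $\mathbb E[\Psi(S)-\sum_iv_i]+dL-2m\eta$.

Every feasible mechanism has $\sum_iU_i\ge-dL$. So an optimal one, with provision $x^*$, earns at most $\mathbb E[Sx^*-C(x^*)-\sum_iv_i]+dL$. Comparing the two bounds proves the claim. ∎
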